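\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\st}{\quad\textrm{s.t.}\quad}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\aex}{\alpha_{\mathrm{ex}}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{defn}[prop]{Definition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[prop]{Example}

\title{The Sharp Exactness Threshold of a Penalty Approach for
Constrained $\ell_0$-Sparse Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\noindent\textbf{Abstract.}
Kanzow and Wei\ss{} proved that their penalty function for
$\ell_0$-sparse optimization is locally exact in terms of stationary
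points if a generalized Mangasarian--Fromovitz condition holds and the
penalty parameter is large enough. We first replace this condition by a
necessary and sufficient one. We then consider constraints $g(x)\in X$
with convex $X$ and data with locally Lipschitz derivatives, and
determine the least admissible penalty parameter for almost every linear
perturbation of the objective. Under metric subregularity of $g(x)\in X$
alone, this threshold, whenever finite, is given by an explicit formula
involving the smallest Lagrange multiplier, and infeasible stationary
points branch off at this value. For convex feasible sets, the formula
is an upper bound without any constraint qualification. For arbitrary
closed feasible sets, we also characterize when fixed points of the
proximal gradient method become exactly complementary, again for almost
every perturbation. The objective may be nonconvex, and no
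semialgebraic structure is required.

\medskip\noindent\textbf{Keywords.}
Sparse optimization; exact penalty function; stationary points; least
penalty parameter; generic properties

\medskip\noindent\textbf{Mathematics Subject Classification.}
49J53, 65K05, 90C26, 90C31, 90C46\par}

\section{Introduction}

This paper is concerned with the sparse optimization problem
\begin{equation}\tag{SPO}\label{SPO}
 \min_x\ f(x)+\rho\norm{x}_0 \st g(x)\in X .
\end{equation}
Here $f\colon\RR^n\to\RR$ and $g\colon\RR^n\to\RR^m$ are continuously
differentiable, $X\subseteq\RR^m$ is closed, $\rho>0$, and $\norm{x}_0$
counts the nonzero entries of $x$. Building on the complementarity
formulations in \cite{Feng,KSW,KW1}, Kanzow and Wei\ss{} \cite{KW}
replace \eqref{SPO} by the equivalent program
\begin{equation}\tag{SPOref}\label{ref}
 \min_{x,y}\ f(x)+p(y) \st g(x)\in X,\ x\circ y=0,\ y\ge0,
\end{equation}
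with a separable convex function $p$, and solve the penalized problems
\begin{equation}\tag{Pen($\alpha$)}\label{Pen}
 \min_{x,y}\ f(x)+p(y)+\alpha|x|^Ty \st g(x)\in X,\ y\ge0 .
\end{equation}
Their main result \cite[Thm.~3.7]{KW}, related to a theorem of Ralph and
Wright \cite{RaW}, reads as follows. \emph{If $(x^*,y^*)$ is stationary
for \eqref{ref} and the constraint qualification SP-GMFCQ holds at $x^*$,
then there are $\alpha^*>0$ and a neighborhood $U$ of $(x^*,y^*)$ such
that, for all $\alpha\ge\alpha^*$, all stationary points of \eqref{Pen}
in $U$ are stationary for \eqref{ref}.}

The proof gives no value for $\alpha^*$. Moreover, SP-GMFCQ is
restrictive for sparse problems: with $m$ equality constraints, it fails
at every point having fewer than $m$ nonzero entries. We address both
issues. Let $\aex\in[0,\infty]$ be the infimum of the admissible values
$\alpha^*$. Let $\bar\alpha$ be the infimum of the parameters for which
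$(x^*,y^*)$ itself is stationary for \eqref{Pen}; it is given explicitly
by \eqref{abar} below. Our results are the following.
\begin{itemize}
\item[(a)] We identify the weakest constraint qualification under which
 $\aex<\infty$ for every $C^1$ objective (Theorem~\ref{T:CQ}). This
 contains \cite[Thm.~3.7]{KW}.
\item[(b)] Our main result, Theorem~\ref{T:main}, concerns convex $X$,
 data with locally Lipschitz derivatives, and the objective
 $f(x)-v^Tx$ for almost every $v$. Under SP-GMFCQ, and under weaker
 conditions, it gives
 \[ \aex=\bar\alpha . \]
 If the feasible set is convex, then $\aex\le\bar\alpha$ holds without
 any constraint qualification. In that case, $(x^*,y^*)$ is even the only
 stationary point in $U$, and a stability estimate holds with a constant
 independent of $\alpha$.
\item[(c)] For the same vectors $v$, we remove the neighborhood $U$ for
 fixed points of the proximal gradient method. Here $X$ may be any
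 closed set. A convergent sequence of such points with
 $\alpha_k\to\infty$ becomes complementary after finitely many steps if
 and only if its limit is stationary in a proximal sense
 (Theorem~\ref{T:global}). For convex $X$, this gives exactness on
 compact sets under Guignard's condition.
\end{itemize}
Examples show that the exceptional null set in (b) cannot be omitted, and
that the statement without constraint qualifications fails for nonconvex
feasible sets.

Earlier work falls into three groups. The first deals with minimizers.
The link between penalty parameters and multiplier norms is classical
there \cite{HM}, and least exact parameters are studied in \cite{Dol};
for sparse problems, see \cite{LBP,PXXT}. The second group excludes
infeasible local minimizers or stationary points through a uniform rate
of descent of the penalty term, see \cite{SS} and
\cite[Prop.~4.1]{Dol}. The sufficiency part of (a) adapts this idea.
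Kalmoun \cite{Kal} recently obtained worst-case sharp parameters of this
kind for bilevel programs under a global error bound. The third group
establishes generic regularity. Spingarn and Rockafellar \cite{SR}
perturb the constraints as well, which may destroy sparse feasible
points. Semialgebraic problems are treated in \cite{DIL}, and a single
convex set or lower-$C^2$ function in \cite[Prop.~8]{BDL} and \cite{DL}.
We follow the last two papers in using measure theory in place of
algebraic structure. However, we need one neighborhood for an unbounded
family of problems. It is supplied by the comparison principle in
Proposition~\ref{P:comp}.

Section~\ref{S:back} collects the background material.
Sections~\ref{S:CQ}, \ref{S:thr} and \ref{S:glob} prove (a), (b) and (c),
respectively. The examples are in Section~\ref{S:ex}, and
Section~\ref{S:fin} concludes.

Notation: We write $I_0(x):=\{i: x_i=0\}$, and $x_I$ for the subvector
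indexed by $I$. The product $x\circ y$, the absolute value $|x|$, the
positive part $x^+$, and minima of vectors are taken componentwise. The
set $\partial|x|$ consists of all $\xi\in[-1,1]^n$ with $\xi\circ x=|x|$.
Norms are Euclidean, $\delta_A$ is the indicator function of $A$, and
null sets refer to Lebesgue measure.

\section{Mathematical Background}\label{S:back}

\subsection{Variational Analysis}

We denote the Fr\'echet and limiting normal cones by $N^F$ and
$N^{\lim}$, see \cite{RW}, and put
\[ S:=g^{-1}(X),\qquad \NN(x):=g'(x)^TN^{\lim}_X(g(x))\quad(x\in S). \]
We say that \emph{metric subregularity} holds at $x^*\in S$ if there is
$\kappa>0$ with $\dist_S(x)\le\kappa\dist_X(g(x))$ for all $x$ near
$x^*$. This condition does not involve the sparsity pattern of $x^*$. It
persists at nearby feasible points and is trivial for $g(x)=x$. We use it
through the following standard multiplier rule, cf.\
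\cite[Sec.~2.1]{KW}.

\begin{lem}\label{L:rule}
Let $\varphi\in C^1$ and $u\in\RR^n_{\ge0}$. If $x$ is a local minimizer
of $\varphi+u^T|\cdot|$ over $S$ at which metric subregularity holds,
then $0\in\nabla\varphi(x)+u\circ\partial|x|+\NN(x)$.
\end{lem}

The next lemma collects Rademacher's theorem and consequences of it and
of the area formula, see \cite[Ch.~2--3]{EG}.

\begin{lem}\label{L:Lip}
A Lipschitz map $G\colon\RR^n\to\RR^n$ is differentiable almost
everywhere, and $G'=0$ almost everywhere on $G^{-1}(0)$. It maps null
sets to null sets. The image of the set where $G'$ exists and is singular
is a null set.
\end{lem}

We also use the Brouwer degree \cite[Ch.~1]{Dei}. It is invariant under
homotopies without zeros on the boundary, vanishes for maps without
zeros, and equals $\pm1$ for an invertible affine map whose zero lies in
the domain.

\subsection{Stationary Points and the Exactness Threshold}

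As in \cite{KW}, let $p(y)=\sum_ip_i(y_i)$, where each
$p_i\colon\RR\to\RR$ is convex and continuously differentiable, has a
unique minimizer $s_i>0$, and satisfies $p_i(0)-p_i(s_i)=\rho$. We put
$\tau_i:=-p_i'(0)>0$. With a point $x^*\in S$ we always associate
\[
 I:=I_0(x^*),\qquad
 y_i^*:=\begin{cases}s_i,&i\in I,\\0,&i\notin I,\end{cases}\qquad
 \RR^I:=\{\gamma\in\RR^n:\gamma_i=0\ \forall i\notin I\},
\]
the feasible set $C:=\{x\in S:x_I=0\}$ of the tightened program, and the
multiplier set
\[ \Gamma:=\{\gamma\in\RR^I: 0\in\nabla f(x^*)+\gamma+\NN(x^*)\}. \]
The stationary points of \eqref{ref} are exactly the pairs $(x^*,y^*)$
with $\Gamma\neq\emptyset$. Indeed, for $x_i=0$ the multiplier rule with
respect to $y_i$ reads $\min\{y_i,p_i'(y_i)\}=0$, that is, $y_i=s_i$.
The condition \emph{SP-GMFCQ} requires that $\gamma+g'(x^*)^T\lambda=0$
has no nonzero solution
$(\gamma,\lambda)\in\RR^I\times N_X^{\lim}(g(x^*))$.

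A pair $(x,y)$ with $x\in S$ is stationary for \eqref{Pen} in the sense
of \cite[Def.~3.2]{KW} if and only if
\begin{align}
 0&\in\nabla f(x)+\alpha y\circ\partial|x|+\NN(x),\label{S1}\\
 0&=\min\{y,\ \nabla p(y)+\alpha|x|\}.\label{S2}
\end{align}
We call a stationary point \emph{spurious} if $x\circ y\ne0$. Condition
\eqref{S2} says that $y$ minimizes $p+\alpha|x|^T(\cdot)$ over
$\RR^n_{\ge0}$, so it has a solution for every $x$.

\begin{lem}\label{L:y}
Let $\alpha>0$, and let \eqref{S2} hold.
\begin{itemize}
\item[(a)] We have $0\le y_i\le s_i$. Moreover, $y_i=s_i$ if $x_i=0$, and
 $y_i\to s_i$ as $\alpha|x_i|\to0$.
\item[(b)] We have $y_i=0$ if $\alpha|x_i|>\tau_i$, and $y_i>0$ if
 $\alpha|x_i|<\tau_i$.
\item[(c)] A stationary point of \eqref{Pen} is stationary for
 \eqref{ref} if and only if it is not spurious.
\end{itemize}
\end{lem}

\begin{proof}
We have $p_i'(y_i)\ge-\alpha|x_i|$, with equality if $y_i>0$. The function
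$p_i'$ is continuous and nondecreasing, and $p_i'(t)$ has the sign of
$t-s_i$. This gives (a) and (b). If $x\circ y=0$, then $y$ is the vector
associated with $x$ by (a), and the elements of
$\alpha y\circ\partial|x|$ vanish outside $I_0(x)$. Hence \eqref{S1}
provides a multiplier, which proves (c).
\end{proof}

\begin{defn}
Let $(x^*,y^*)$ be stationary for \eqref{ref}. The \emph{exactness
threshold} $\aex$ is the infimum of all $\alpha^*>0$ for which some
neighborhood of $(x^*,y^*)$ contains no spurious point of \eqref{Pen} for
any $\alpha\ge\alpha^*$. Furthermore, we put
\begin{equation}\label{abar}
 \alpha_0:=\max_{i\notin I}\frac{\tau_i}{|x_i^*|},\qquad
 \bar\alpha:=\max\Big\{\alpha_0,\ \inf_{\gamma\in\Gamma}\max_{i\in I}
 \frac{|\gamma_i|}{s_i}\Big\}.
\end{equation}
Here $\inf\emptyset=\infty$, and maxima over empty sets are zero.
\end{defn}

By \eqref{S1} and Lemma~\ref{L:y}, the pair $(x^*,y^*)$ is stationary for
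\eqref{Pen} if $\alpha>\bar\alpha$, and it is not if $\alpha<\bar\alpha$.
For polyhedral $X$, one linear program computes $\bar\alpha$. The theorem
of Kanzow and Wei\ss{} states that SP-GMFCQ implies $\aex<\infty$.

\section{The Weakest Constraint Qualification}\label{S:CQ}

In this section, $X$ is an arbitrary closed set. For $x^*\in S$, define
\[
 \sigma(x^*):=\liminf_{x\to x^*,\ x\in S\setminus C}\
 \inf\big\{\norm{w}: w\in y^*\circ\partial|x|+\NN(x)\big\},
\]
with $\sigma(x^*)=\infty$ if $x^*$ is not a limit of points of
$S\setminus C$. This number does not depend on $f$.

\begin{thm}\label{T:CQ}
Let $x^*\in S$.
\begin{itemize}
\item[(a)] If $\sigma(x^*)>0$, then
 $\aex\le\max\{\alpha_0,\norm{\nabla f(x^*)}/\sigma(x^*)\}$ for every
 $f\in C^1$ for which $(x^*,y^*)$ is stationary.
\item[(b)] If $\sigma(x^*)=0$, there is $f\in C^1$ for which $(x^*,y^*)$
 is stationary and $\aex=\infty$.
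\item[(c)] SP-GMFCQ implies $\sigma(x^*)>0$.
\end{itemize}
\end{thm}

\begin{proof}
(a): Let $\alpha^*$ exceed the stated bound. Suppose that
$(x^k,y^k)\to(x^*,y^*)$ are spurious points for parameters
$\alpha_k\ge\alpha^*$. For large $k$, Lemma~\ref{L:y}(b) gives $y^k_i=0$
for $i\notin I$, so $x^k\notin C$. Dividing \eqref{S1} by $\alpha_k$, we
find an element of $y^*\circ\partial|x^k|+\NN(x^k)$ of norm at most
$\norm{\nabla f(x^k)}/\alpha^*+\norm{y^k-y^*}$. Thus
$\sigma(x^*)\le\norm{\nabla f(x^*)}/\alpha^*$, a contradiction.

(b): There are $x^k\to x^*$ in $S\setminus C$, $\xi^k\in\partial|x^k|$ and
$\lambda^k\in N_X^{\lim}(g(x^k))$ with
\begin{equation}\label{sig0}
 y^*\circ\xi^k+g'(x^k)^T\lambda^k\to0 .
\end{equation}
Fix an integer $j>\alpha_0$, and let $y^{j,k}$ solve \eqref{S2} for
$\alpha=j$ and $x=x^k$. As $k\to\infty$, Lemma~\ref{L:y} gives
$y^{j,k}\to y^*$, and therefore
\[ a^{j,k}:=-j\big(y^{j,k}\circ\xi^k+g'(x^k)^T\lambda^k\big)\to0 . \]
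Choose $k=k(j)$ inductively, and denote the selected vectors by
$\hat x^j,\hat y^j,a^j$. We can arrange that
$\norm{a^j}+\norm{\hat y^j-y^*}\le1/j$ and that
$d_j:=\norm{\hat x^j-x^*}>0$ satisfies $d_{j+1}\le d_j/4$. Let $\chi$ be a
smooth function that is supported in the unit ball and equals $1$ near
the origin. Put
\[ f(x):=\sum_j\chi\big(2(x-\hat x^j)/d_j\big)\,(a^j)^T(x-\hat x^j). \]
The summands have disjoint supports, which do not contain $x^*$, and
their $C^1$ norms are $O(\norm{a^j})$. Hence $f\in C^1$,
$\nabla f(x^*)=0$ and $\nabla f(\hat x^j)=a^j$. So $0\in\Gamma$, and
$(\hat x^j,\hat y^j)$ is stationary for $\alpha=j$. It is spurious for
large $j$, because $\hat x^j_I\ne0$ and $\hat y^j\to y^*$.

(c): Suppose that \eqref{sig0} holds. Since $x_I^k\neq0$, we have
$\norm{y^*\circ\xi^k}\ge\min_is_i$. Divide \eqref{sig0} by
$\norm{(y^*\circ\xi^k,\lambda^k)}$ and pass to a convergent subsequence,
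as in \cite{KW}. The graph of $N_X^{\lim}$ is closed, so the limit
violates SP-GMFCQ.
\end{proof}

The converse of (c) is false. For instance, let $g$ be affine and $X$ a
convex polyhedron. Then only finitely many sets
$y^*\circ\partial|x|+\NN(x)$ occur, and they are closed. For $x\notin C$
they do not contain zero, since $x$ does not minimize the convex function
$(y^*)^T|\cdot|$ over $S$. Hence $\sigma(x^*)>0$ at every feasible point.

\section{The Exactness Threshold under Linear Perturbations}\label{S:thr}

Theorem~\ref{T:CQ} settles what can be achieved for all $C^1$ objectives
at once. We now show that much more is true for almost all members of the
family
\[ f_v(x):=f(x)-v^Tx,\qquad v\in\RR^n . \]
The constraints are not perturbed. From here on, \emph{$\nabla f$ and
$g'$ are assumed to be locally Lipschitz}. Stationarity, $\Gamma$,
$\bar\alpha$ and $\aex$ refer to the objective $f_v$ unless stated
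otherwise.

\subsection{A Comparison Principle}

Fix $r>0$. In this subsection, $F$, $G$, $F_1$ and $F_2$ denote functions
$\RR^n\to\RR\cup\{\infty\}$ that are bounded below and finite somewhere.
We write $v\in\partial^rF(x)$ if $F(x)<\infty$ and
\[ F(x')\ge F(x)+v^T(x'-x)-\tfrac r2\norm{x'-x}^2\qquad\forall x'\in\RR^n. \]
Let $h_F$ be the closed convex envelope of $F+\frac r2\norm{\cdot}^2$. We
put
\[
 E_F(z):=\min_x\big\{h_F(x)+\tfrac r2\norm{x-2z}^2\big\}-r\norm{z}^2
\]
and denote the unique minimizer by $\pi_F(z)$. Thus $E_F$ is a Moreau
envelope of the proximal hull of $F$, see \cite[Ch.~1]{RW}. In the next
lemma, (b) is the classical gradient estimate for nonnegative functions,
cf.\ \cite{Gla}, and (c) is a form of Minty's parametrization \cite{Min}.

\begin{lem}\label{L:env}
\begin{itemize}
\item[(a)] The gradient $\nabla E_F(z)=2r(z-\pi_F(z))$ exists and is
 Lipschitz with constant $6r$.
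\item[(b)] If $F\le G$, then $E_F\le E_G$ and
 $\norm{\nabla E_G-\nabla E_F}^2\le24r(E_G-E_F)$.
\item[(c)] If $v\in\partial^rF(x)$ and $z=x+v/(2r)$, then $\pi_F(z)=x$,
 $\nabla E_F(z)=v$ and $E_F(z)=F(x)+r\norm{x-z}^2$.
\end{itemize}
\end{lem}

\begin{proof}
(a): The formula follows from the differentiability of the Moreau
envelope of a convex function \cite[Thm.~2.26]{RW}. Proximal maps are
nonexpansive, so $\pi_F$ has Lipschitz constant $2$.

(b): We have $h_F\le h_G$, hence $\Delta:=E_G-E_F\ge0$. Since
$\nabla\Delta$ has Lipschitz constant $12r$,
\[
 0\le\Delta\big(z-\nabla\Delta(z)/(12r)\big)
 \le\Delta(z)-\norm{\nabla\Delta(z)}^2/(24r).
\]

(c): The function $F+\frac r2\norm{\cdot}^2$ has an affine minorant with
slope $v+rx$ that touches it at $x$. Hence
$h_F(x)=F(x)+\frac r2\norm{x}^2$ and $r(2z-x)=v+rx\in\partial h_F(x)$.
This means $\pi_F(z)=x$, and the other two formulas follow by
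substitution.
\end{proof}

The following result controls all functions between two given ones
simultaneously.

\begin{prop}\label{P:comp}
Let $F_1\le F_2$. For all $v$ outside a null set, the following holds at
every point $x^*$ with $v\in\partial^rF_1(x^*)$ and $F_1(x^*)=F_2(x^*)$.
With $z^*:=x^*+v/(2r)$, there is a nonsingular matrix $H$ such that
\begin{equation}\label{expand}
 \sup_{F_1\le F\le F_2}\norm{\nabla E_F(z)-v-H(z-z^*)}=o(\norm{z-z^*}).
\end{equation}
Moreover, there are $\varepsilon,K>0$ such that
$\norm{x-x^*}\le K\norm{\tilde v-v}$ whenever $F_1\le F\le F_2$,
$\tilde v\in\partial^rF(x)$ and $\norm{x-x^*}\le\varepsilon$.
\end{prop}

\begin{proof}
Write $E_j:=E_{F_j}$ and $\Delta:=E_2-E_1\ge0$. By Lemma~\ref{L:Lip},
there is a null set $A$ such that, at every $z\notin A$, the maps
$\nabla E_1$ and $\nabla\Delta$ are differentiable, and
$\nabla^2\Delta(z)=0$ if $\nabla\Delta(z)=0$. Let $A'$ be the set where
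$\nabla^2E_1$ exists and is singular. By the same lemma,
$\nabla E_1(A\cup A')$ is a null set. Take $v$ outside of it.

The assumptions on $x^*$ imply $v\in\partial^rF_2(x^*)$. So
Lemma~\ref{L:env}(c) gives $\nabla E_1(z^*)=v$, $\Delta(z^*)=0$ and
$\nabla\Delta(z^*)=0$. By the choice of $v$, we have
$z^*\notin A\cup A'$. Therefore $H:=\nabla^2E_1(z^*)$ exists and is
nonsingular, and $\nabla\Delta(z)=o(\norm{z-z^*})$. Integration yields
$\Delta(z)=o(\norm{z-z^*}^2)$. For $F_1\le F\le F_2$,
Lemma~\ref{L:env}(b) now shows
\[
 \norm{\nabla E_F(z)-\nabla E_1(z)}^2\le24r\big(E_F(z)-E_1(z)\big)
 \le24r\Delta(z).
\]
The right-hand side does not depend on $F$, so \eqref{expand} follows.

By \eqref{expand}, there is $\varepsilon>0$ such that
$\norm{z-z^*}\le2\norm{H^{-1}}\,\norm{\nabla E_F(z)-v}$ for all these $F$
and all $z$ with $\norm{z-z^*}\le2\varepsilon$. Let
$\tilde v\in\partial^rF(x)$ and $\norm{x-x^*}\le\varepsilon$. If
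$\norm{\tilde v-v}\le2r\varepsilon$, we apply this estimate to
$z=x+\tilde v/(2r)$, where $\nabla E_F(z)=\tilde v$. It gives the claim
with $K=2\norm{H^{-1}}+1/(2r)$. Otherwise,
$\norm{x-x^*}\le\varepsilon<\norm{\tilde v-v}/(2r)$.
\end{proof}

\subsection{Weighted Problems over Closed Sets}

For fixed $y$, problem \eqref{Pen} has a weighted $\ell_1$-term with
weights $u=\alpha y$. We allow $u\in[0,\infty]^n$, with
$\infty\cdot0=0$. For $x\in S$ with $u^T|x|<\infty$, let $D_u^r(x)$ be the
set of all $v$ satisfying
\begin{equation}\label{D}
 f(x')+u^T|x'|\ge f(x)+u^T|x|+v^T(x'-x)-\tfrac r2\norm{x'-x}^2
\end{equation}
for all $x'\in S$ with $\norm{x'-x}<1$. For other $x$, let $D^r_u(x)$ be
empty. This set can only grow when $r$, or a weight $u_i$ with $x_i=0$,
is increased. Given $x^*$, we define $\omega_i:=\infty$ for $i\in I$ and
$\omega_i:=0$ otherwise. Thus $u\le\omega$ means that $u$ vanishes outside
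$I$, and $u=\omega$ corresponds to the tightened program.

\begin{thm}\label{T:weights}
Let $X$ be closed. There is a null set $Z$, depending only on $f$ and
$S$, with the following property. Let $v\notin Z$ and
$v\in D_b^{r_0}(x^*)$ for some $r_0>0$ and some $b\le\omega$ whose entries
are rational or infinite. Then, for every $r>0$, there are
$\varepsilon,K>0$ such that
\[
 b\le u\le\omega,\quad \tilde v\in D_u^r(x),\quad
 \norm{x-x^*}\le\varepsilon
 \quad\Longrightarrow\quad \norm{x-x^*}\le K\norm{\tilde v-v}.
\]
\end{thm}

\begin{proof}
For a closed ball $B$ of radius $1/3$ with rational center, put
\[ F_u^B:=f+u^T|\cdot|+\delta_{S\cap B}. \]
Then $D_u^r(x)\subseteq\partial^rF_u^B(x)$ for $x\in B$. There are
countably many tuples $(I,b,r,B)$ with $I\subseteq\{1,\dots,n\}$, $b$ as
in the statement, $r\in\mathbb N$ and $F_\omega^B\not\equiv\infty$. Let
$Z$ be the union of the null sets that Proposition~\ref{P:comp} assigns to
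the corresponding pairs $F_b^B\le F_\omega^B$.

Given $v$, $x^*$, $b$ and $r$, increase $r$ to an integer $r\ge r_0$, and
choose $B$ with $x^*$ in its interior. We have
$F_b^B\le F_u^B\le F_\omega^B$, with equality at $x^*$. So the
proposition applies. It remains to decrease $\varepsilon$ until the
$\varepsilon$-ball around $x^*$ lies in $B$.
\end{proof}

From now on, $Z$ is the set constructed in this proof. The next lemma
connects \eqref{D} with the stationarity condition \eqref{S1}.

\begin{lem}\label{L:mod}
Let $X$ be convex and $x^*\in S$. There are $c>0$ and an open
neighborhood $V$ of $x^*$ such that the following holds whenever
$x\in S\cap V$, $u\in\RR^n_{\ge0}$ and
$v\in\nabla f(x)+u\circ\partial|x|+\NN(x)$.
\begin{itemize}
\item[(a)] We have $v\in D_u^r(x)$ for some $r>0$.
\item[(b)] If $S$ is convex, one can take $r=c$.
\item[(c)] If metric subregularity holds at $x^*$, then it holds at $x$,
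 and one can take $r=c(1+\norm{u}+\norm{v})$.
\end{itemize}
\end{lem}

\begin{proof}
Let $L$ be a Lipschitz constant of $\nabla f$ and $g'$ on the ball of
radius $2$ around $x^*$. Choose $V$ inside the ball of radius $1$, and in
case (c) so small that the subregularity estimate holds on $V$. Write
$v=\nabla f(x)+u\circ\xi+w$ with $\xi\in\partial|x|$ and
$w=g'(x)^T\lambda\in\NN(x)$. For $x'=x+d\in S$ with $\norm d<1$, we have
\[
 f(x')+u^T|x'|\ge f(x)+u^T|x|+v^Td-w^Td-\tfrac L2\norm d^2 .
\]
It remains to bound $w^Td$. Convexity of $X$ gives
$\lambda^T(g(x')-g(x))\le0$, hence
$w^Td\le\frac L2\norm\lambda\norm d^2$. This proves (a) and shows
$w\in N_S^F(x)$. For convex $S$, it follows that $w^Td\le0$, which proves
(b).

For (c), note that $g(x)+t(g(x')-g(x))\in X$ for $t\in[0,1]$. Hence
$\dist_X(g(x+td))\le\frac{tL}2\norm d^2+o(t)$ as $t\searrow0$, and there
are $x_t\in S$ with
$\norm{x_t-x-td}\le\frac{\kappa tL}2\norm d^2+o(t)$. Since
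$w^T(x_t-x)\le o(t)$, we obtain
$w^Td\le\frac{\kappa L}2\norm w\norm d^2$. Finally,
$\norm w\le\norm{\nabla f(x)}+\norm u+\norm v$.
\end{proof}

\subsection{The Main Result}

We can now determine the threshold. Parts (a) and (b) bound it from
above, and part (c) bounds it from below.

\begin{thm}\label{T:main}
Let $X$ be convex and $v\notin Z$. Let $(x^*,y^*)$ be any stationary
point of \eqref{ref}.
\begin{itemize}
\item[(a)] Let $S$ be convex and $\alpha^*>\bar\alpha$. There is a
 neighborhood $U$ of $(x^*,y^*)$ such that, for all $\alpha\ge\alpha^*$,
 this pair is the only stationary point of \eqref{Pen} in $U$. Moreover,
 there is $K>0$, independent of $\alpha$, such that every $(x,y)\in U$
 that is stationary for \eqref{Pen} with an objective $f_{\tilde v}$
 satisfies $\norm{x-x^*}\le K\norm{\tilde v-v}$.
\item[(b)] Let $S$ be arbitrary, and let metric subregularity hold at
 $x^*$. Then the conclusions of (a) hold for $\alpha$ in any compact
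 interval $[\alpha^*,\alpha^{**}]\subset(\bar\alpha,\infty)$.
\item[(c)] If metric subregularity holds at $x^*$ and $\bar\alpha>0$,
 then there are spurious points $(x^k,y^k)\to(x^*,y^*)$ for parameters
 $\alpha_k\to\bar\alpha$.
\item[(d)] If metric subregularity holds at $x^*$, then
 $\aex\in\{\bar\alpha,\infty\}$. If, in addition, $S$ is convex or
 $\sigma(x^*)>0$, then $\aex=\bar\alpha$. In particular, SP-GMFCQ implies
 $\aex=\bar\alpha$.
\end{itemize}
\end{thm}

\begin{proof}
(a), (b): Since $\alpha^*>\bar\alpha$, there are $\gamma\in\Gamma$ and a
rational vector $b\in\RR^I$ with
\begin{equation}\label{b}
 |\gamma_i|\le b_i<\alpha^*s_i\qquad(i\in I).
\end{equation}
Then $\gamma\in b\circ\partial|x^*|$, so Lemma~\ref{L:mod}(a) gives
$v\in D_b^{r_0}(x^*)$ for some $r_0$. Choose a bounded neighborhood
$U\subseteq V\times\RR^n$ on which $\alpha^*y_i\ge b_i$ for $i\in I$ and
$\alpha^*|x_i|>\tau_i$ for $i\notin I$.

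Let $(x,y)\in U$ be stationary for $f_{\tilde v}$ and an admissible
$\alpha$. As $U$ is bounded, it suffices to consider
$\norm{\tilde v-v}\le1$. By Lemma~\ref{L:y}(b), the vector $u:=\alpha y$
satisfies $b\le u\le\omega$. By Lemma~\ref{L:mod}(b) or (c), we have
$\tilde v\in D_u^r(x)$, with $r$ independent of $x,y,\alpha$ and
$\tilde v$. After shrinking $U$, Theorem~\ref{T:weights} gives the
estimate. For $\tilde v=v$ we get $x=x^*$, and then $y=y^*$ by
Lemma~\ref{L:y}.

(c): Suppose the assertion is false. Then there are
$0<\alpha_-<\bar\alpha<\alpha_+$ and a neighborhood $U$ of $(x^*,y^*)$
that contains no spurious point for any $\alpha\in[\alpha_-,\alpha_+]$. We
obtain a contradiction by computing a Brouwer degree in two ways. Choose
$b$ and $r_0$ as above for $\alpha^*=\alpha_+$.

\emph{Step 1: After shrinking $U$, no point of $U$ other than $(x^*,y^*)$
is stationary for any $\alpha\in[\alpha_-,\alpha_+]$.} Near $(x^*,y^*)$,
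the equation $x\circ y=0$ forces $x_I=0$ and $y\in\RR^I$. For a stationary
point, Lemma~\ref{L:mod}(c) therefore gives
$v\in D^{r_1}_{\alpha y}(x)\subseteq D^{r_1}_\omega(x)$ with a uniform
constant $r_1$. We also have $v\in D_\omega^{r_0}(x^*)$.
Theorem~\ref{T:weights}, applied with $\omega$ in place of $b$, yields
$x=x^*$. Lemma~\ref{L:y}(a) then gives $y=y^*$.

\emph{Step 2: The envelopes produce stationary points.} Let $B$ be a ball
as in the proof of Theorem~\ref{T:weights} with $x^*$ in its interior. Put
$M:=\alpha_+(1+\max_is_i)$ and $\beta:=1+\norm v$. Let $\ell$ be a common
Lipschitz constant on $B$ of the functions $f+u^T|\cdot|$ with
$u\in[0,M]^n$. For an integer $r\ge r_0$, to be fixed below, write $E_u$
and $\pi_u$ for the maps associated with $F_u^B$, and put
$z^*:=x^*+v/(2r)$.

Let $u\in[0,M]^n$ and $\norm{z-z^*}\le1/(2r)$, so that
$2r\norm{z-x^*}\le\beta$. Let $x$ be any minimizer of
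$F_u^B+r\norm{\cdot-z}^2$. Comparison with $x^*$ gives
\[ r\norm{x-x^*}^2\le\ell\norm{x-x^*}+2r(x-x^*)^T(z-x^*). \]
Hence $\norm{x-x^*}\le(\ell+\beta)/r$, and $\tilde v:=2r(z-x)$ satisfies
$\norm{\tilde v}\le2\ell+3\beta$. Now fix $r$ so large that the first bound
forces $x\in V\cap\operatorname{int}B$, and that
$r\ge c(1+M\sqrt n+2\ell+3\beta)$. Lemma~\ref{L:rule} gives
$\tilde v\in\nabla f(x)+u\circ\partial|x|+\NN(x)$, and
Lemma~\ref{L:mod}(c) gives $\tilde v\in\partial^rF_u^B(x)$. By
Lemma~\ref{L:env}(c),
\begin{equation}\label{true}
 \pi_u(z)=x\in S,\qquad
 \nabla E_u(z)\in\nabla f(x)+u\circ\partial|x|+\NN(x).
\end{equation}
In particular, the minimizer $x$ is unique. Since $S\cap B$ is compact, it
follows that $\pi_u(z)$, and thus $\nabla E_u(z)$, is jointly continuous in
$(z,u)$ on the set considered.

\emph{Step 3: The degree is zero.} Let $W$ be the open ball of radius
$\varepsilon\le1/(2r)$ around $(z^*,y^*)$. The map
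\[
 \Psi_\alpha(z,y):=\begin{pmatrix}\nabla E_{\alpha y^+}(z)-v\\
 \min\{y,\ \nabla p(y)+\alpha|\pi_{\alpha y^+}(z)|\}\end{pmatrix}
\]
is continuous in $(\alpha,z,y)\in[\alpha_-,\alpha_+]\times\overline W$. Let
$(z,y)$ be a zero. Then $y\ge0$, and by \eqref{true} the pair $(x,y)$ with
$x:=\pi_{\alpha y}(z)$ satisfies \eqref{S1} and \eqref{S2}.
Lemma~\ref{L:env}(a) gives $x-x^*=z-z^*$. For small $\varepsilon$, Step~1
thus implies $(z,y)=(z^*,y^*)$, so there is no zero on the boundary of $W$.
For $\alpha=\alpha_-$ there is no zero at all, because $(x^*,y^*)$ is not
stationary. Hence $\deg(\Psi_{\alpha_+},W,0)=0$ for all small
$\varepsilon$.

\emph{Step 4: The degree is nonzero.} Since $v\notin Z$, the expansion
\eqref{expand} holds for the pair $F_b^B\le F_\omega^B$, with a nonsingular
matrix $H$. Put $\Lambda(z,y):=(H(z-z^*),\,y-y^*)$. Let
$(z,y)\in\overline W$ be a zero of
$\theta\Psi_{\alpha_+}+(1-\theta)\Lambda$ for some $\theta\in[0,1]$. We
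show that $(z,y)=(z^*,y^*)$ if $\varepsilon$ is small, independently of
$\theta$. Note first that Lemma~\ref{L:env}(c) gives
\begin{equation}\label{center}
 \pi_u(z^*)=x^*\qquad\text{whenever } b\le u\le\omega,
\end{equation}
and that this covers $u=\alpha_+y^*$.

Let $i\notin I$. Then $p_i'(y_i^*)+\alpha_+|x_i^*|>0=y_i^*$. By continuity,
the $i$-th minimum in $\Psi_{\alpha_+}$ equals $y_i$ throughout
$\overline W$. Hence $y_i=0$. Together with \eqref{b}, this shows that
$u:=\alpha_+y^+$ satisfies $b\le u\le\omega$. By \eqref{expand}, the first
block of the equation reads $H(z-z^*)=o(\norm{z-z^*})$, uniformly in $y$
and $\theta$. Thus $z=z^*$. Finally, let $i\in I$. By \eqref{center}, the
$i$-th minimum is $\min\{y_i,p_i'(y_i)\}$. Since $y_i>0$, it has the sign
of $y_i-s_i$, and so $y_i=s_i$.

Consequently, $\deg(\Psi_{\alpha_+},W,0)=\deg(\Lambda,W,0)=\pm1$. This
contradicts Step~3.

(d): Part (c) gives $\aex\ge\bar\alpha$. Suppose that $\aex<\infty$, and
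let $\alpha^*>\bar\alpha$. Choose $\alpha^{**}>\max\{\alpha^*,\aex\}$. One
neighborhood is free of spurious points for $\alpha\ge\alpha^{**}$, and by
(b) another one is for $\alpha\in[\alpha^*,\alpha^{**}]$. Their
intersection shows $\aex\le\alpha^*$, hence $\aex=\bar\alpha$. The threshold
is finite by (a) if $S$ is convex, and by Theorem~\ref{T:CQ}(a) if
$\sigma(x^*)>0$. Finally, SP-GMFCQ implies $\sigma(x^*)>0$ by
Theorem~\ref{T:CQ}(c). Restricted to $\gamma=0$, it is the standard
criterion for metric regularity of $g(x)\in X$ \cite[Ex.~9.44]{RW}, so it
also implies metric subregularity.
\end{proof}

The point $x^*$ need not be a local minimizer, and $\Gamma$ may be
unbounded. The vector $\tilde v-v$ in (a) can be read as a residual in
\eqref{S1}. Thus inexact solutions of \eqref{S1} in $U$ do not lose
accuracy as $\alpha$ grows.

\section{Global Exactness and Finite Termination}\label{S:glob}

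We next remove the neighborhood $U$ for two classes of points. Fix $t>0$
and $\eta>0$, and let $\vartheta$ be the optimal value of \eqref{ref} with
objective $f_v$. Let $\Omega:=S\times\RR^n_{\ge0}$. We say that
$(x,y)\in\Omega$ is
\begin{itemize}
\item \emph{of type (A)} if it minimizes over $(x',y')\in\Omega$ the
 function
 \begin{align*}
  Q(x',y'):={}&\nabla f_v(x)^T(x'-x)+\nabla p(y)^T(y'-y)\\
  &+\alpha|x'|^Ty'+\tfrac1{2t}\norm{(x',y')-(x,y)}^2;
 \end{align*}
\item \emph{of type (B)} if $X$ and $S$ are convex, $(x,y)$ is stationary
 for \eqref{Pen}, and $f_v(x)+p(y)+\alpha|x|^Ty\le\vartheta+\rho-\eta$.
\end{itemize}
Points of type (A) are the fixed points of the proximal gradient method of
\cite[Sec.~4.2]{KW} with step size $t$, where the constraint $x\in S$ is
included in the proximal step. The parameter $\alpha$ does not enter the
smooth part of that method, so it is natural to keep $t$ fixed.

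We call $x^*$ \emph{proximally stationary} if $v\in D_b^r(x^*)$ for some
$r>0$ and some finite $b\le\omega$. For convex $X$, this follows from
$\Gamma\neq\emptyset$ by Lemma~\ref{L:mod}(a). Under metric subregularity,
it implies $\Gamma\ne\emptyset$ by Lemma~\ref{L:rule}.

\begin{thm}\label{T:global}
Let $X$ be closed and $v\notin Z$. Let $(x^k,y^k)$ be points, all of type
(A) or all of type (B), for parameters $\alpha_k\to\infty$, and let
$x^k\to x^*$. Then $-\nabla f_v(x^*)\in N_C^F(x^*)$, and the following
holds.
\begin{itemize}
\item[(a)] If $x^*$ is proximally stationary, then $(x^k,y^k)=(x^*,y^*)$
 for all large $k$.
\item[(b)] Otherwise, $x^k\circ y^k\ne0$ for all large $k$.
\end{itemize}
\end{thm}

\begin{proof}
Both types satisfy \eqref{S2}; for type (A), minimize $Q(x^k,\cdot)$. By
Lemma~\ref{L:y}, the sequence $\{y^k\}$ is bounded, and $y^k\in\RR^I$ for
large $k$. We claim that every accumulation point $\hat y$ satisfies
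$\hat y_i>0$ for all $i\in I$.

For type (A), define $y'\in\RR^I$ by $y_i':=\hat y_i-tp_i'(\hat y_i)$ for
$i\in I$. Then $y'\ge0$ because $\hat y_i\le s_i$, and $|x^*|^Ty'=0$. Let
$Q_k$ denote the function $Q$ belonging to $(x^k,y^k,\alpha_k)$. Along a
subsequence,
\[
 0\le Q_k(x^k,y^k)\le Q_k(x^*,y')\to-\frac t2\sum_{i\in I}p_i'(\hat y_i)^2 .
\]
Hence $\hat y=y^*$. For type (B), we have
$\vartheta\le f_v(x^*)+p(y^*)$, and therefore
$\sum_{i\in I}(p_i(\hat y_i)-p_i(s_i))\le\rho-\eta$. Each summand is
nonnegative and equals $\rho$ if $\hat y_i=0$. This proves the claim.

The weights $u^k:=\alpha_ky^k$ thus satisfy $u^k\le\omega$ for large $k$,
and $u_i^k\to\infty$ for $i\in I$. Moreover, $v\in D^r_{u^k}(x^k)$ for
large $k$, with $r$ independent of $k$. For type (B), this is
Lemma~\ref{L:mod}(b). For type (A), it follows from
$Q_k(x',y^k)\ge Q_k(x^k,y^k)$ with $r=L+1/t$, where $L$ is a Lipschitz
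constant of $\nabla f$ on the ball of radius $2$ around $x^*$.

Insert $x'\in C$ with $\norm{x'-x^*}<1$ into the corresponding inequality
\eqref{D}, drop the nonnegative term $(u^k)^T|x^k|$, and let $k\to\infty$.
This gives $v\in D_\omega^r(x^*)$, and hence
$-\nabla f_v(x^*)\in N_C^F(x^*)$.

In case (a), we may increase $b$ to a rational vector. Then
$b\le u^k\le\omega$ for large $k$, so Theorem~\ref{T:weights} gives
$x^k=x^*$. Lemma~\ref{L:y} gives $y^k=y^*$.

For (b), suppose that $x^k\circ y^k=0$ for infinitely many $k$. For large
such $k$, we have $x_I^k=0$, and thus $v\in D_\omega^r(x^k)$.
Theorem~\ref{T:weights} with $b=\omega$ yields $x^k=x^*$. Hence
$v\in D^r_{u^k}(x^*)$, and $x^*$ is proximally stationary.
\end{proof}

We say that \emph{Guignard's condition} holds at $x^*\in S$ if
$N_C^F(x^*)\subseteq\RR^I+\NN(x^*)$. For polyhedral $X$, this is the usual
Guignard constraint qualification for the tightened program. It follows
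from metric subregularity of the joint system $x_I=0$, $g(x)\in X$, and
hence from both constraint qualifications in \cite[Thm.~3.5]{KW}.

\begin{cor}\label{C:global}
Let $X$ be convex and $v\notin Z$. Let Guignard's condition hold at every
point of a compact set $S_0\subseteq S$. Then there is $\alpha^*>0$ such
that, for all $\alpha\ge\alpha^*$, every point $(x,y)$ of type (A) or (B)
with $x\in S_0$ is stationary for \eqref{ref}.
\end{cor}

\begin{proof}
Otherwise there is a sequence of counterexamples of one type with
$\alpha_k\to\infty$ and $x^k\to x^*\in S_0$. By Theorem~\ref{T:global} and
Guignard's condition, $\Gamma\ne\emptyset$. So $x^*$ is proximally
stationary, and $(x^k,y^k)$ eventually equals the stationary point
$(x^*,y^*)$. This is a contradiction.
\end{proof}

\section{Examples}\label{S:ex}

The first example shows that Theorem~\ref{T:main} reaches beyond every
constraint qualification that works for all $C^1$ objectives.

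\begin{example}
Let $T$ be a compact, nowhere dense subset of positive length of the arc
$\{q\in\RR^2:\norm q=1,\ q>0\}$. For $w=(x_1,x_2)$, define the convex
function
\[
 \phi(w):=\max\Big\{\max_{q\in T}q^Tw-1,\ \big((\norm w-1)^+\big)^2\Big\}.
\]
Let $g(x)=x$, $X=\{x\in\RR^3:x_3\ge\phi(w)\}$ and
$f(x)=-\frac12\norm w^2$. For $q\in T$ and $x^*=(q,0)$, we have
$(q,-1)\in\NN(x^*)$. So $(x^*,y^*)$ is stationary for all
$v=(\mu q,v_3)$ with $\mu>0$. As $q$ varies, these vectors form a set of
positive measure, and Theorem~\ref{T:main} gives $\aex=\bar\alpha$ for
almost all of them.

On the other hand, there are unit vectors $q'\notin T$ arbitrarily close to
$q$. For small $\varepsilon>0$, the point
$x=((1+\varepsilon)q',\varepsilon^2)$ lies in $S$, and
$(2\varepsilon q',-1)\in\NN(x)$. Hence $\sigma(x^*)=0$ for every $q\in T$.
Since $\dist_C(x)\ge\varepsilon$, the error bound property of
\cite[Def.~2.13]{KW} fails as well.
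\end{example}

In the next two examples, we have $I=\{n\}$ and use the following
observation. Suppose that $x^k\to x^*$ in $S$ and $u_k>0$ satisfy
\begin{equation}\label{lift}
 \begin{gathered}
 0\in\nabla f_v(x^k)+u_ke_n+\NN(x^k),\qquad x_n^k>0,\\
 u_kx_n^k\to0,\qquad u_k\to\bar u\in(s_n\alpha_0,\infty],
 \end{gathered}
\end{equation}
where $e_n$ is the last unit vector. The function $t\mapsto-tp_n'(t)$ is
positive on $(0,s_n)$ and vanishes at $s_n$. So, for large $k$, there are
$y_n^k\to s_n$ with $-y_n^kp_n'(y_n^k)=u_kx_n^k$. Put $y_i^k:=0$ for $i<n$
and $\alpha_k:=u_k/y_n^k$. Then $(x^k,y^k)$ is spurious for large $k$, and
therefore $\aex\ge\bar u/s_n$.

\begin{example}
The exceptional set $Z$ cannot be omitted, even for polynomial data and
convex $S$. Let $v=0$.

(a) Take $f(x)=-(x_1-1)^2$, the constraint $(x_1-1)^4-x_2\le0$, and
$x^*=(1,0)$. As $\xi\searrow0$, the points $(1+\xi,\xi^4)$ satisfy
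\eqref{lift} with $u=1/(2\xi^2)$. Hence $\aex=\infty$.

(b) Let $M>1$ and $x^*=(a,a,0)$ with $a>s_3\max\{\tau_1,\tau_2\}$. Write
$\xi=x_1-a$ and $\zeta=x_2-a$. Take $f(x)=\zeta-\xi^2$ and the constraints
\[ -\zeta-x_3\le0,\qquad \xi^2-\zeta-Mx_3\le0 . \]
Then SP-GMFCQ holds, $\Gamma=[1,M]\,e_3$, and $\bar\alpha=1/s_3$. The
points $(a+\xi,a,\xi^2/M)$ satisfy \eqref{lift} with $\lambda=(0,1)$ and
$u=M$. Hence $\aex\ge M\bar\alpha$.
\end{example}

\begin{example}
Convexity of $S$ cannot be omitted from Theorem~\ref{T:main}(a). Let
$T\subset[1,2]$ be a Cantor set of positive measure, and let $h\ge0$ be a
$C^\infty$ function with zero set $T$. Take $f(x)=\frac12x_1^2$ and the
regular equality constraint $x_2-h(x_1)=0$. Let $v_2\in\RR$, and let $v_1$
be a limit of larger points of $T$. The latter holds for all but countably
many points of $T$. Then $x^*=(v_1,0)$ is stationary, with
$\gamma=v_2e_2$.

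There are complementary intervals $(a_1,a_2)$ of $T$ with $v_1<a_1$ and
$a_2$ arbitrarily close to $v_1$. Since $\log h(\xi)\to-\infty$ as
$\xi\nearrow a_2$, we have $h'(\xi)/h(\xi)\to-\infty$ along some sequence.
Also, $h'(\xi)\to0$. Along this sequence,
\[ u:=v_2+\frac{\xi-v_1}{|h'(\xi)|}\to\infty,\qquad u\,h(\xi)\to0, \]
and $(\xi,h(\xi))$ satisfies the inclusion in \eqref{lift}. A diagonal
sequence gives $\aex=\infty$. So the value $\infty$ in
Theorem~\ref{T:main}(d) can occur for a set of vectors $v$ of positive
measure.
\end{example}

\begin{example}
The constant $\rho$ in the definition of type (B) cannot be increased. Let
$n=1$, $g(x)=x$, $X=\RR$, $f(x)=\frac12x^2$ and $0<v<\sqrt{2\rho}$, so that
$\vartheta=p(s_1)$. As $x\searrow0$, there are solutions $y\to0$, $y>0$, of
$-yp'(y)=(v-x)x$. The pairs $(x,y)$ are spurious for
$\alpha=(v-x)/y\to\infty$, and their penalty values tend to
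$p(0)=\vartheta+\rho$. In particular, Corollary~\ref{C:global} does not
extend to all stationary points.
\end{example}

\section{Final Remarks}\label{S:fin}

We have characterized the constraints for which the exactness theorem of
Kanzow and Wei\ss{} holds with every $C^1$ objective. For convex $X$ and
almost every linear perturbation of the objective, we have also determined
its least penalty parameter: nearby spurious points disappear as soon as
$\alpha$ exceeds the value at which the reference point becomes
stationary. For convex feasible sets, this upper bound needs no constraint
qualification.

The threshold is explicit, but the radius of $U$ and the constant $K$ are
not, because they come from a differentiability argument. It would be of
interest to bound them in probability for random perturbations. We also do
not know whether the Lipschitz continuity of $\nabla f$ in
Sections~\ref{S:thr} and \ref{S:glob} can be weakened.

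\end{document}
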